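# Boosting Simple Hypotheses with Confidence Oracles at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Janodet, Nock, Sebban and Suchier (2004) proved that boosting with a confidence oracle reduces the error on the trusted examples exponentially fast. As for ADABOOST, the exponent gained per round is quadratic in the edge $\gamma$. We show that it can be made nearly linear when the weak hypotheses have bounded VC dimension $d$, while the output remains a weighted vote. After $T$ rounds our error is $\exp(-\tilde\Omega(\min\{\gamma^2T^{1+1/d},\ \gamma T\}))$, where $\tilde\Omega$ hides only powers of $d$ and $\ln(1/\gamma)$. The weighting scheme operates on tuples of examples. We prove that both terms are optimal, up to these factors, for hypotheses whose growth function has degree $d$.

## 1. Introduction

Boosting calls a weak learner on several distributions over a sample and combines the answers in a weighted vote. To use it with automata inferred from noisy words, Janodet et al. (2004) added an oracle that gives each example a confidence $q(x)$. Their main result (Lemmas 1 and 3 of their paper) concerns the set $E_{\overline N}$ of examples with positive confidence in a sample $E$:

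$$\varepsilon(E_{\overline N},H_T)\le \frac{|E|}{|E_{\overline N}|}\exp\Big(-\frac12(\underline q/\overline q)^2\sum_t\gamma_t^2\Big). \tag{1}$$

Here $\gamma_t$ is the edge in round $t$, and $\underline q,\overline q$ are the extreme values of $|q|$.

The oracle-dependent factors in (1) are easy to remove, since ADABOOST (Freund & Schapire, 1997) can be simulated on $E_{\overline N}$. The real obstacle is the square on the edge. Boost-by-majority (Freund, 1995) and totally corrective boosting (Kivinen & Warmuth, 1999; Warmuth et al., 2006) also guarantee an exponent of order $\gamma^2T$, and Freund showed that this order is optimal for unrestricted weak hypotheses. Grønlund et al. (2019) shorten the final vote, but do not reduce the number of calls. Prairie and Tan (2026) save calls by restricting the target concepts.

The closest work is that of Alon et al. (2023), who assume that the weak hypotheses have bounded VC dimension. They fit $M$ examples with $O(\ln M/\gamma)$ calls, but combine the hypotheses by a general Boolean function. For weighted votes of halfspaces in $\mathbb R^d$, they prove that $\tilde\Omega(\gamma^{-2d/(d+1)})$ calls are needed to reach a constant error. Da Cunha et al. (2026) characterize the sample complexity in this setting, with a booster built on ADABOOST. For least squares approximation in a fixed Hilbert space, Siegel and Xu (2022) show that the orthogonal greedy algorithm gains from such dictionaries, with the polynomial rate $T^{-1/2-1/(2d)}$.

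We determine how the cost of a weighted vote depends on the edge and on the target error $\epsilon$ together. Up to powers of $d$ and $\ln(1/\gamma)$, the number of calls is

$$\Big(\frac{\ln(1/\epsilon)}{\gamma^2}\Big)^{d/(d+1)}+\frac{\ln(1/\epsilon)}{\gamma}. \tag{2}$$

So the lower bound of Alon et al. describes an initial cost. In the long run, votes converge almost as fast as arbitrary combination rules.

Section 2 fixes the framework. Section 3 presents the weighting scheme and proves the upper bound. Section 4 proves the lower bound, and Section 5 compares the guarantees.

## 2. The Confidence Oracle Framework

Each $x\in E$ has a label $y(x)\in\{-1,+1\}$ and a nonzero confidence $q(x)\in[-1,1]$. We write $S=E_{\overline N}=\{x:q(x)>0\}$ and $M=|S|$, and let $\mathbf u$ be the uniform distribution on $S$. In round $t=1,\dots,T$, the weak learner receives weights $\mathbf w_t$ on $E$ and returns $h_t:E\to\{-1,+1\}$. The error of a vote $H_T=\sum_tc_th_t$ is

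$$\varepsilon(S,H_T)=\frac1M\,\big|\{x\in S: y(x)H_T(x)\le0\}\big|.$$

The coefficients are real. For an automaton, a negative coefficient amounts to exchanging final and non-final states.

Janodet et al. define the edge as $\gamma_t=\sum_{x\in S}(w_tqyh_t)(x)/\sum_{x\in S}(w_tq)(x)$. Given any distribution $\mathbf p_t$ on $S$, take $\mathbf w_t$ proportional to $\mathbf p_t/\mathbf q$ on $S$, with any weights on the remaining examples. Then

$$\gamma_t=\mathbf p_t\cdot\mathbf a_t,\qquad\text{where } a_t(x)=y(x)h_t(x).$$

We may therefore speak of submitting $\mathbf p_t$ itself. Our weak learning assumption is only that the average edge of the run is at least $\gamma\in(0,1]$.

For a tuple $\mathbf x\in S^n$, let $\Pi_t(\mathbf x)$ be the number of distinct sign patterns of $h_1,\dots,h_t$ on $\mathbf x$, with $\Pi_0=0$. We say that $h_t$ is *new* on $\mathbf x$ if $\Pi_t(\mathbf x)=\Pi_{t-1}(\mathbf x)+1$. Let $\Pi(n)=\max_{\mathbf x\in S^n}\Pi_T(\mathbf x)$. For an integer $d\ge2$, the hypotheses have *growth degree* $d$ if

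$$\Pi(n)\le(8n)^d\quad\text{for all } n\ge1. \tag{3}$$

This holds whenever they come from a class of VC dimension at most $d$, because then $\Pi(n)\le(n+1)^d$ (Sauer, 1972). It also holds for halfspaces in $\mathbb R^d$, and for the regular languages $v_1\Sigma^*\cup\dots\cup v_d\Sigma^*$ with arbitrary words $v_i$. The booster need not know the class.

## 3. Boosting using Tuples of Examples

Let $K_t$ be the set of distributions $\mathbf w$ on $S$ such that $\mathbf w\cdot\mathbf a_s=0$ for all $s\le t$. We call them *hard*. A standard duality argument shows that a good vote exists once all hard distributions are concentrated.

**Lemma 1** *Let $k$ be the largest integer such that $K_T$ contains a distribution whose weights are all at most $1/k$, with $k=0$ if $K_T=\emptyset$. Then some vote has $\varepsilon(S,H_T)\le k/M$.*

**Proof:** We may assume $k<M$. Let $W$ be the set of distributions with weights at most $1/(k+1)$. Its image under $\mathbf w\mapsto(\mathbf w\cdot\mathbf a_t)_{t\le T}$ is compact, convex and does not contain $0$. Hence some $\mathbf c$, computable by linear programming, satisfies $\mathbf w\cdot\sum_tc_t\mathbf a_t>0$ on $W$. If this vote erred on $k+1$ examples, the uniform distribution on them would violate the inequality. □

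The following observation motivates our scheme. Under any fixed distribution, (3) forces most hypotheses to be close to an earlier one. On a hard distribution, subtracting that earlier hypothesis leaves the edge unchanged and reduces the variance. However, the right hypothesis to subtract depends on the distribution, and the booster's distribution keeps moving. We therefore maintain a mixture of hard distributions, and let a tuple drawn from each component select what to subtract.

Fix $J=2^L$ with $L\ge1$, fix $\beta\in(0,1/2]$, and let $\mathcal D=\{2,4,\dots,J\}$. For a finitely supported probability measure $\pi$ on $K_t$, put $\pi^{(n)}=\mathbb E_{\mathbf w\sim\pi}\,\mathbf w^{\otimes n}$, which is a distribution on $S^n$. With $\mathrm{KL}$ the relative entropy, define

$$F_t(\pi)=\sum_{n\in\mathcal D}\frac1n\Big(\mathrm{KL}(\pi^{(n)}\,\|\,\mathbf u^{\otimes n})+\beta^2\,\mathbb E_{\mathbf x\sim\pi^{(n)}}\Pi_t(\mathbf x)\Big). \tag{4}$$

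The vector $(\pi^{(n)})_{n\in\mathcal D}$ ranges over the convex hull of a compact set in finite dimension. So $F_t$ attains a minimum $F_t^*$ whenever $K_t\neq\emptyset$, and $F_0^*=0$.

> $\pi_0\leftarrow$ the point mass at $\mathbf u$;
> **for** $t=1$ **to** $T$ **do**
> &emsp; submit $\mathbf p_t=\mathbb E_{\mathbf w\sim\pi_{t-1}}\mathbf w$ and receive $h_t$;
> &emsp; **if** $K_t=\emptyset$ **then** leave the loop;
> &emsp; $\pi_t\leftarrow$ a minimizer of $F_t$ among the mixtures on $K_t$;
> **return** the vote given by Lemma 1 for the hypotheses received;

*Algorithm 1: The booster TUPLEBOOST.*

Projecting in relative entropy onto all past constraints is an idea of Kivinen and Warmuth (1999), and weights derived from pairs of examples appear in Alon et al. (2023). What we add is the use of tuples at all dyadic lengths, with a charge for each pattern seen. The next lemma is the Pythagorean inequality of Csiszár (1975), in the form we need.

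**Lemma 2** *For every mixture $\pi$ on $K_t$,*
$$F_t(\pi)-F_t^*\ge\sum_{n\in\mathcal D}\frac1n\mathrm{KL}(\pi^{(n)}\,\|\,\pi_t^{(n)}).$$

**Proof:** The right derivative of $s\mapsto F_t((1-s)\pi_t+s\pi)$ at $0$ is nonnegative. It would be $-\infty$ if some $\pi^{(n)}$ charged a tuple that $\pi_t^{(n)}$ does not, so this does not happen. For distributions $P'\ll P$ and a positive $U$, the derivative of $\mathrm{KL}((1-s)P+sP'\|U)$ at $0$ is
$$\sum(P'-P)\ln(P/U)=\mathrm{KL}(P'\|U)-\mathrm{KL}(P\|U)-\mathrm{KL}(P'\|P).$$
The remaining terms of $F_t$ are linear in $\pi$. Summing over $n$ gives the claim. □

We now express the edge of $h_t$ through bounded statistics of tuples. Fix a round $t$. For $\mathbf x\in S^J$, let $\nu$ be the smallest $n\in\mathcal D$ such that $h_t$ is new on $(x_1,\dots,x_{n/2})$, with $\nu=J$ if there is none. The event $\{\nu=n\}$ depends only on $x_1,\dots,x_{n/2}$, so we also regard it as a subset of $S^n$. Fix an integer $R\ge1$ and put
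$$\zeta=2\,\Pi(J)\,(2/3)^R.$$

**Lemma 3** *There are functions $Y_n:S^n\to[-R,R]$, for $n\in\mathcal D$, which vanish outside $\{\nu=n\}$ and satisfy, for all $\mathbf w\in K_{t-1}$,*
$$\Big|\sum_{n\in\mathcal D}\frac1n\mathbb E_{\mathbf w^{\otimes n}}Y_n-\frac14\,\mathbf w\cdot\mathbf a_t\Big|\le\zeta.$$

**Proof:** If $\nu=2$, set $\mathbf b=\mathbf a_t/2$. If $\nu=n\ge4$, then $h_t$ is not new on $(x_1,\dots,x_{n/4})$. Let $r<t$ be the first index such that $h_r$ agrees with $h_t$ there, and set $\mathbf b=(\mathbf a_t-\mathbf a_r)/2$. In both cases $\mathbf w\cdot\mathbf b=\mathbf w\cdot\mathbf a_t/2$, because $\mathbf w\in K_{t-1}$. Define
$$X_n=[\![\nu=n]\!]\sum_{n/2<i\le n}b(x_i).$$
The points in this sum are independent of those that determine $\{\nu=n\}$ and $\mathbf b$. Thus $\mathbb EX_n=\frac n4\Pr(\nu=n)\,\mathbf w\cdot\mathbf a_t$, and
$$\sum_{n\in\mathcal D}\frac1n\mathbb EX_n=\frac14\,\mathbf w\cdot\mathbf a_t. \tag{5}$$

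Let $Y_n$ be $X_n$ clipped to $[-R,R]$. It does not depend on $\mathbf w$, and $Y_2=X_2$. For $n\ge4$ we bound the effect of clipping by the permutation argument of Vapnik and Chervonenkis (1971).

Let $v\ge1$ be an integer. If $|X_n|\ge v$, then some earlier hypothesis agrees with $h_t$ on the first $n/4$ points and disagrees with it on at least $v$ of the last $n/2$. Generate these $3n/4$ points by drawing them and then permuting them at random. Given the draw, there are at most $\Pi(J)$ disagreement sets. One with at least $v$ elements falls entirely within the last $n/2$ positions with probability at most $(2/3)^v$. Since $X_n$ is an integer,
$$\mathbb E|X_n-Y_n|=\sum_{v>R}\Pr(|X_n|\ge v)\le\Pi(J)\sum_{v>R}(2/3)^v=\zeta.$$
We conclude from (5) and $\sum_{n\in\mathcal D}1/n\le1$. □

These statistics distinguish $\pi_t$ from $\pi_{t-1}$, which forces the objective to rise.

**Lemma 4** *If $K_t\ne\emptyset$, then*
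$$F_t^*-F_{t-1}^*\ge\frac\beta R\Big(\frac{\gamma_t}4-2\zeta\Big)-\frac{\beta^2}J.$$

**Proof:** Write $P_n=\pi_{t-1}^{(n)}$ and $P_n'=\pi_t^{(n)}$. Since $K_t\subseteq K_{t-1}$, Lemma 2 at time $t-1$ applies to $\pi_t$. Adding $F_t(\pi_t)-F_{t-1}(\pi_t)$ gives
$$F_t^*-F_{t-1}^*\ge\sum_{n\in\mathcal D}\frac1n\Big(\mathrm{KL}(P_n'\|P_n)+\beta^2P_n'(h_t\text{ is new})\Big). \tag{6}$$

By Jensen's inequality, $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}g-\ln\mathbb E_Pe^g$ for every function $g$. As in the second-order bounds of Cesa-Bianchi et al. (2007), we take the logarithm of a linear factor, $g=\ln(1-\beta Y_n/R)$. For $|z|\le1/2$ we have $-z-z^2\le\ln(1-z)\le-z$, whence
$$\mathrm{KL}(P_n'\|P_n)\ge\frac\beta R\big(\mathbb E_{P_n}Y_n-\mathbb E_{P_n'}Y_n\big)-\beta^2P_n'(\nu=n). \tag{7}$$

For $n<J$, the event $\nu=n$ implies that $h_t$ is new on the whole $n$-tuple. The last term of (7) is then offset by the last term of (6). For $n=J$ it costs at most $\beta^2/J$.

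Finally, $\mathbf w\cdot\mathbf a_t$ has mean $\gamma_t$ under $\pi_{t-1}$ and vanishes under $\pi_t$. Lemma 3 therefore gives
$$\sum_n\frac1n\big(\mathbb E_{P_n}Y_n-\mathbb E_{P_n'}Y_n\big)\ge\frac{\gamma_t}4-2\zeta.\qquad\square$$

The gain in Lemma 4 is linear in the edge. Its price is the pattern charge, whose total over the run is limited by (3).

**Theorem 1** *Let $\ell=\ln(2d/\gamma)$. Suppose that the average edge is at least $\gamma$ and that the hypotheses have growth degree $d$. With $J$ and $\beta$ chosen from $T,\gamma,d$ as below, TUPLEBOOST returns a weighted vote such that*
$$\varepsilon(E_{\overline N},H_T)\le\exp\Big(-10^{-7}\min\Big\{\frac{\gamma^2T^{1+1/d}}{d^2\ell^3},\ \frac{\gamma T}{d\,\ell^2}\Big\}\Big).$$

**Proof:** If the loop is left early, or if $k=0$ in Lemma 1, the error is zero. Otherwise some $\mathbf w\in K_T$ has $\mathrm{KL}(\mathbf w\|\mathbf u)\le\ln(M/k)$. Evaluating $F_T$ at the point mass on $\mathbf w$ gives
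$$F_T^*\le L\ln\frac Mk+\beta^2\sum_{n\in\mathcal D}\frac{\Pi(n)}n.$$
Summing Lemma 4 over $t$, we obtain
$$L\ln\frac Mk\ge\frac{\beta T}R\Big(\frac\gamma4-2\zeta\Big)-\beta^2\Big(\frac TJ+\sum_{n\in\mathcal D}\frac{\Pi(n)}n\Big). \tag{8}$$

Let $J$ be the largest power of two not exceeding $\max\{2,\min\{T^{1/d}/8,\ d\ell/\gamma\}\}$. Let $R=\lfloor12d\ell\rfloor$ and $\beta=\gamma J/(48R)$. Since $J\le d\ell/\gamma$ and $e^\ell\ge4$, we have
$$\beta\le1/2,\qquad L\le3\ell,\qquad 8J\le e^{3\ell},\qquad 32/\gamma\le e^{3\ell}.$$
Moreover $R\ln(3/2)\ge4.5\,d\ell\ge3(d+1)\ell$, so (3) yields $\zeta\le\gamma/16$.

The sum in (8) is at most $2T/J$. For $J=2$ this follows from $\Pi(2)\le T$. For $J>2$, (3) bounds the sum by $2(8J)^d/J$, and $(8J)^d\le T$. Hence
$$L\ln\frac Mk\ge\frac{\beta\gamma T}{8R}-\frac{3\beta^2T}J=\frac{\gamma^2JT}{768R^2}.$$
It remains to use $J\ge\frac1{16}\min\{T^{1/d},d\ell/\gamma\}$ and $768\cdot144\cdot3\cdot16<10^7$. □

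In terms of calls, Theorem 1 reaches error $\epsilon\le1/2$ with
$$T=O\bigg(\Big(\frac{d^2\ell^3\ln(1/\epsilon)}{\gamma^2}\Big)^{d/(d+1)}+\frac{d\,\ell^2\ln(1/\epsilon)}\gamma\bigg). \tag{9}$$

## 4. An Adversarial Weak Learner

We now show that both terms of (9) are needed. All confidences equal $1$ in this section. A booster is any deterministic procedure that makes $T$ calls and returns a weighted vote of the answers. A run is *admissible* if every edge is at least $\gamma$ and (3) holds. These runs satisfy the hypotheses of Theorem 1.

### 4.1. The Linear Term

**Lemma 5** *For $\gamma<1$, every booster has an admissible run, on a suitable sample, with error at least $(1-\gamma)^T/4$.*

**Proof:** Take $M\ge4/(\gamma(1-\gamma)^T)$ examples, half of each label, all initially active. When $v$ examples of each label are active and $\mathbf p$ is submitted, deactivate the $\lceil\gamma v\rceil$ heaviest of each label. The inactive examples then have $\mathbf p$-mass at least $\gamma$. Return the hypothesis that is correct on them and equals the better of the two constants on the active ones. Its edge is at least $\gamma$. The inactive sets form a chain, so $\Pi(n)\le2(n+1)$.

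Each round leaves at least $(1-\gamma)v-1$ active examples of each label. At the end there are at least $(1-\gamma)^TM/2-1/\gamma\ge(1-\gamma)^TM/4$ of each label, and no hypothesis distinguishes between them. □

This argument applies to any rule for combining the hypotheses.

### 4.2. The Intermediate Term

The second construction uses random hypotheses, as in Freund (1995), but makes them sparse. It rounds a fractional solution by passing to a vertex of a polytope, as in Beck and Fiala (1981).

**Lemma 6** *There is an absolute constant $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and $1/\gamma\le T\le(160\gamma)^{-d}$, then every booster has an admissible run, on a suitable sample, with error at least $\frac14T^{-5}\,2^{-25600\gamma^2T^{1+1/d}}$.*

**Proof:** Put
$$\delta=T^{-1/d}\ge160\gamma,\qquad k=\lfloor\delta/(80\gamma)^2\rfloor,\qquad Q=\lceil2T/k\rceil,\qquad V=2T^5.$$
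Then $2/\delta\le k\le T^2$ and $Q\le1+25600\gamma^2T^{1+1/d}$.

The examples are the leaves of $V$ complete binary trees of depth $Q$. All leaves of tree $i$ have label $y_i$, and $\sum_iy_i=0$. We identify a node with its set of leaves, and name its children $+1$ and $-1$. We shall build an admissible run with $K_T\neq\emptyset$. Every vote then has mean margin zero under some distribution, so it errs on at least one of the $V2^Q$ examples. This gives the bound.

*Sets and distributions.* Write $\langle\mathbf w,A\rangle=\sum_{x\in A}w(x)y(x)$ for the signed mass of $A$. To answer $\mathbf p$, it suffices to find $A$ with $|\langle\mathbf p,A\rangle|\ge\gamma$. Indeed, $\mathbf 1_A$ is the average of $1$ and $2\cdot\mathbf 1_A-1$, so one of the hypotheses $\pm1,\ \pm(2\cdot\mathbf 1_A-1)$ has edge at least $\gamma$.

Each tree has a *current node*, initially its root. For $\boldsymbol\theta\in[-1,1]^V$, let $\mathbf w_{\boldsymbol\theta}$ spread mass $(1\pm\theta_i)/(2V)$ uniformly over child $\pm1$ of the current node of tree $i$. Some trees will become *frozen*, after which their current node and their value $\theta_i$ stay fixed.

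*Random vectors.* Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{Qk}\in\{-1,0,1\}^V$ with independent entries, each equal to $+1$ and to $-1$ with probability $\delta/2$. Divide them into $Q$ consecutive *stages* of $k$ vectors. Let $B_j$ be the support of $\boldsymbol\xi_j$. During the stage of $j$, let $A_j$ be the union, over $i\in B_j$, of child $y_i\xi_{j,i}$ of the current node of tree $i$. Then
$$\langle\mathbf w_{\boldsymbol\theta},A_j\rangle=\phi_j(\boldsymbol\theta):=\frac1{2V}\sum_i\big(y_i|\xi_{j,i}|+\xi_{j,i}\theta_i\big).$$

We claim that the following hold with probability $1-o(1)$ as $T\to\infty$, uniformly in $\gamma$ and $d$.

- (a) $|B_j|\le2\delta V$ for all $j$.
- (b) For each stage and each choice of signs $\sigma_j$ for its $k$ indices, some $\boldsymbol\theta$ satisfies $\sigma_j\phi_j(\boldsymbol\theta)\ge19\gamma$ for all these indices.
- (c) For each set $I$ of $n$ trees, at most $8d\,n^d$ indices $j\le2T$ have $|B_j\cap I|>d$.

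For (b), let $Z_i=\sum_j\sigma_j\xi_{j,i}$, summed over the stage, and take $\theta_i=\operatorname{sign}Z_i$. We have $\mathbb EZ_i^2=k\delta\ge1$ and $\mathbb EZ_i^4\le4(k\delta)^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge(\mathbb EZ_i^2)^{3/2}(\mathbb EZ_i^4)^{-1/2}\ge\tfrac12\sqrt{k\delta}.$$
By symmetry in $j$ and $\sum_iy_i=0$, it follows that $\mathbb E\,\sigma_j\phi_j(\boldsymbol\theta)=\mathbb E|Z_1|/(2k)\ge20\gamma$.

Both $\sigma_j\phi_j(\boldsymbol\theta)$ and $|B_j|/V$ are averages of $V$ independent terms in $[-1,1]$. By Hoeffding's inequality, each deviates from its mean by more than $\gamma$ with probability at most $2e^{-\gamma^2V/2}\le2e^{-T^3}$. There are at most $3T^2(1+2^{T^2})$ such events, which proves (a) and (b).

Property (c) is automatic for $n\ge1/\delta$, since then $T\le n^d$. For $n<1/\delta$, the count is binomial with mean $\mu\le2T(n\delta)^{d+1}=2n^{d+1}\delta$. It reaches $s=8dn^d$ with probability at most
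$$(e\mu/s)^s\le(n\delta/e)^{8dn^2}\le\delta^{8dn}=T^{-8n}.$$
Here we used that $(n\delta/e)^n$ decreases on $[1,1/\delta]$. Summing over the at most $V^n$ sets $I$, and over $n$, proves (c).

*Answering a call.* Suppose that some tree has $\mathbf p$-mass at least $2\gamma$. Take for $A$ its union with the lightest tree of the opposite label, whose mass is at most $2/V\le\gamma$. This set has signed mass zero under every $\mathbf w_{\boldsymbol\theta}$.

Otherwise, read the next unread vector $\boldsymbol\xi_j$. If the trees of $B_j$ have total $\mathbf p$-mass below $\delta/2$, discard it and read another. Given the past, this mass has mean $\delta$ and variance at most $2\gamma\delta$. By Chebyshev's inequality, a discard has probability at most $8\gamma/\delta\le1/20$.

When $j$ is kept, the trees of one label in $B_j$ have mass at least $\delta/4$. Let $D$ be the union of the $\lceil16\gamma V\rceil$ heaviest of them, or of all of them if there are fewer. By (a), $D$ has mass at least $2\gamma$. The signed masses of $A_j\cup D$ and $A_j\setminus D$ under $\mathbf p$ thus differ by at least $2\gamma$. One of these two sets, which we call $A_j'$, answers the call.

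*Closing a stage.* We close a stage when its vectors are exhausted or the run ends. Inductively, the number of frozen trees is at most the number of calls answered in earlier stages, hence at most $T\le\gamma V$. Let $\Theta$ be the set of $\boldsymbol\theta\in[-1,1]^V$ that respect the frozen values.

Given signs $\sigma_j$, take the vector from (b) and reset its frozen coordinates. Doing so, and replacing $A_j$ by $A_j'$, affects at most $18\gamma V$ trees, each by at most $1/V$. The resulting $\boldsymbol\theta\in\Theta$ therefore has $\sigma_j\langle\mathbf w_{\boldsymbol\theta},A_j'\rangle>0$ for every kept $j$ of the stage.

So the image of $\Theta$ under the affine map $\boldsymbol\theta\mapsto(\langle\mathbf w_{\boldsymbol\theta},A'_j\rangle)_j$ is a compact convex set that meets every open orthant. No hyperplane separates it from $0$, so it contains $0$. Choose a vertex of the polytope of preimages of $0$. The number of its unfrozen coordinates lying in $(-1,1)$ is at most the number of equations, that is, of kept indices.

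Freeze the corresponding trees at these values. In every other unfrozen tree, move the current node to its child $\theta_i$. All later distributions $\mathbf w_{\boldsymbol\theta}$ that respect the frozen values then give signed mass zero to the sets of this stage.

*Completing the run.* Abort the construction if a step is impossible or more than $2T$ vectors are needed. The latter requires more than $T$ discards among the first $2T$ vectors, which has probability at most $1/10$ by Markov's inequality. Since $T\ge1/\gamma_0$, for $\gamma_0$ small there is an outcome that satisfies (a)–(c) and is not aborted. The distribution chosen when the last stage is closed gives signed mass zero to the whole sample and to every set used. It belongs to $K_T$.

It remains to check (3). Fix $n$ examples. Any two nodes are nested or disjoint, so the nodes have at most $2n$ traces on these examples, counting the empty one. Each set used meets each tree in at most one node. The sets that meet at most $d$ of the trees containing our examples thus have at most $(2n)^d$ traces. By (c), there are at most $8dn^d$ other sets. Allowing for the sign, $\Pi(n)\le2(2^d+8d)n^d\le(8n)^d$. □

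**Theorem 2** *Let $d\ge2$, $\gamma\le\min\{\gamma_0,1/2\}$ and $0<\epsilon\le\gamma^{10d}$. A booster that guarantees error at most $\epsilon$ on all samples and admissible runs makes a number of calls at least an absolute constant times (2).*

**Proof:** Let $\Lambda=\ln(1/\epsilon)$. Lemma 5 gives $\Lambda\le\ln4+2\gamma T$, so $T\ge\Lambda/(4\gamma)\ge1/\gamma$.

If $T>(160\gamma)^{-d}$, then $\gamma^2T^{1+1/d}\ge\gamma T/160\ge\Lambda/640$. Otherwise Lemma 6 applies, and $\ln(4T^5)\le5d\ln(1/\gamma)\le\Lambda/2$. Hence $\Lambda/2\le25600\gamma^2T^{1+1/d}$. In both cases $T=\Omega((\Lambda/\gamma^2)^{d/(d+1)})$. □

## 5. Comparison of the Results

Table 1 gathers the guarantees. For fixed $d$, the ratio of (9) to the ADABOOST bound tends to zero with $\gamma$, uniformly in $\epsilon\le1/2$. For very small errors it is $O(d\ell^2\gamma)$.

*Table 1. Order of the number of calls for error $\epsilon$, with $\Lambda=\ln(1/\epsilon)$ and $\ell=\ln(2d/\gamma)$. The last two rows assume (3).*

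| Result | Output | Calls |
|---|---|---|
| Janodet et al. (2004) | vote | $(\overline q/\underline q)^2\,(\Lambda+\ln(\lvert E\rvert/M))/\gamma^2$ |
| ADABOOST, boost-by-majority | vote | $\Lambda/\gamma^2$ |
| Alon et al. (2023), zero error | Boolean function | $\ln M/\gamma$ |
| Theorem 1 | vote | $(d^2\ell^3\Lambda/\gamma^2)^{d/(d+1)}+d\ell^2\Lambda/\gamma$ |
| Theorem 2 (lower bound) | any vote | $(\Lambda/\gamma^2)^{d/(d+1)}+\Lambda/\gamma$ |

Theorem 1 and Lemma 5 also locate the best asymptotic exponent per round. For $\gamma\le1/2$ it lies between $\Omega(\gamma/(d\ell^2))$ and $O(\gamma)$, whether or not the output is required to be a vote.

Theorem 1 has three costs compared with (1). It assumes (3), and some restriction is necessary by Freund's lower bound. Its tuning uses $T$, $\gamma$ and $d$. Finally, it bounds calls rather than running time: the objective (4) involves distributions on $M^J$ tuples, and we do not claim an efficient implementation.

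## 6. Conclusion

For weak hypotheses of bounded growth degree, the quadratic exponent in the bound of Janodet et al. can be replaced by one that becomes nearly linear in the edge. The new bound does not depend on the range of the confidences, and the output is still a weighted vote. The rate is optimal up to powers of $d$ and $\ln(1/\gamma)$. The exact logarithmic factors remain open, as does the existence of a polynomial-time booster with the same rate.
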